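\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pk}{\textnormal{peak}}

\begin{document}

\title{A Short Derivation of the Average Age and Peak Age of Information in Dual Updating Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two independent zero-wait sensors report one process to a monitor, which discards obsolete updates. Chen \emph{et al.} found the average Age of Information (AoI) and the average peak AoI (PAoI) when both service times are exponential (the M-M system) and when one is exponential and the other deterministic (the M-D system). We give one short proof of all four formulas, for all positive parameter values, as almost sure long-run averages. If one sensor is exponential and the other has i.i.d.\ positive service times with finite mean, then the average AoI and the exponential sensor's contribution to the average PAoI depend on the same two probabilities. Three coin tosses give these probabilities in the M-M system, and two one-dimensional integrals give them in the M-D system. The proof needs no Markov chain, matrix inversion, classification of system states, or summation of series.
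\end{abstract}

\begin{IEEEkeywords}
Age of information, peak age, dual-queue, zero-wait policy, Poisson process.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{R}{emote} monitoring and control work well only when the receiver's picture of the observed process is recent. A simple way to keep it recent is to install a second sensor with its own channel. The two update streams can then overtake each other, so some deliveries bring nothing new.

Freshness is commonly measured by the Age of Information (AoI) $\Delta(t)=t-u(t)$, where $u(t)$ is the largest time stamp delivered by time $t$ \cite{kaul}. The values of $\Delta(t)$ just before its downward jumps are called the peak AoI (PAoI) \cite{costa}. This paper concerns the long-run averages of both quantities.

\subsection{Related Works}
The four formulas proved below are due to Chen \emph{et al.} \cite{chen}; our comparisons refer to the July 2022 arXiv version. For two exponential sensors (M-M), they solve a four-state Markov chain with ten transitions and then sum over 26 two-step paths. For an exponential and a deterministic sensor (M-D), they distinguish six classes of states, compute conditional areas and peaks by integrals over simplices, and sum double Poisson series.

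The M-M average AoI was also obtained with stochastic hybrid systems in \cite{shs}. Akar and Ulukus \cite{akar} derived both M-M averages, as well as the full distributions, from a nine-state absorbing Markov chain; the averages come from inverting a $7\times7$ matrix. Qu \emph{et al.} \cite{qu} analyzed a discrete-time counterpart of the M-D system by the graphical method.

Two ideas that we use come from work on other models. First, Bhati, Pillai, and Vaze \cite{bhati} observed that the AoI of a parallel system is the minimum of the ages of its branches; see also \cite{fidler}. Their Lemma~2, introduced as an approximation for parallel M/M/1 queues, computes the mean minimum of two independent Erlang variables of order two. That expression is exactly the M-M average AoI, and we claim no improvement on this single calculation. Second, each peak is a system time plus an inter-delivery time \cite{costa}. Hence the average PAoI follows from the rate and the mean system time of the informative updates. Dadlani \emph{et al.} \cite[Eq.~(14)]{dadlani} use this for a multi-server queue and evaluate the terms by matrix methods. Relations between time averages and event averages of the AoI are studied in general in \cite{rizk}.

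\subsection{Motivation}
The Markov models above record which of the two updates in service is newer. This record is unnecessary: to decide whether a delivery is useful, one only has to compare its service time with the age of the \emph{other} sensor. These two quantities belong to independent processes, and their laws are known at once. Using this comparison removes the state space and lets one argument cover both systems.

\subsection{Main Contributions}
\begin{enumerate}
\item We reduce the problem to the probabilities $a_1$ and $a_2$ that the exponential sensor has made at least one, or at least two, deliveries since the other sensor's last delivered update was generated. The reduction holds whenever the other sensor has i.i.d.\ positive service times with finite mean (the M-G system).
\item We obtain both M-M formulas from three coin tosses. The argument explains why the peaks accumulate at rate exactly $2$, whatever the service rates.
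\item We obtain both M-D formulas from the integrals of $e^{-y}$ and $(1+y)e^{-y}$ over one interval. These replace the whole state analysis of \cite[Sec.~IV]{chen}.
\end{enumerate}
No result about AoI is assumed. We use only the strong law of large numbers and textbook properties of the Poisson process.

Section~\ref{sec:model} states the model and the results, and Section~\ref{sec:MG} proves the reduction. Sections~\ref{sec:MM} and~\ref{sec:MD} apply it to the two systems. Section~\ref{sec:num} evaluates the formulas, and Section~\ref{sec:con} concludes.

\section{System Model and Main Results}\label{sec:model}

\subsection{Dual-Queue Model}
Sensors A and B start at arbitrary fixed times. Each generates a new update at the instant its previous update is delivered. All service times are independent. Those of A are exponential with rate $\mu_A>0$. Those of B are copies of a random variable $S>0$ with finite mean $1/\mu_B$. We call this the M-G system. In the \textbf{M-M system}, $S$ is exponential. In the \textbf{M-D system}, $S$ equals a constant $T>0$, and we write $\mu=\mu_A$ and $\rho=\mu T$.

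An update is \emph{fresh} if its delivery lowers the AoI, and \emph{obsolete} otherwise. Let $d_1<d_2<\cdots$ be the delivery times of the fresh updates. Starting from any finite initial age, the average AoI and the average PAoI are
\[
\Delta=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\Delta(t)\,{\rm d}t,
\qquad
\Delta^{\pk}=\lim_{m\to\infty}\frac1m\sum_{n=1}^m\Delta(d_n^-).
\]
We will show that both limits exist almost surely.

\subsection{Summary of the Main Results}
The next four statements are Propositions 1--4 of \cite{chen}.

\begin{prop}\label{p1}
For all $\mu_A,\mu_B>0$, the M-M system has average PAoI
\begin{equation}\label{mmp}
\Delta^{\pk}_{\textnormal{M-M}}=\frac{2(\mu_A+\mu_B)}{\mu_A^2+\mu_A\mu_B+\mu_B^2}.
\end{equation}
\end{prop}
\begin{IEEEproof}
Given in Section~\ref{sec:mmp}.
\end{IEEEproof}

\begin{prop}\label{p2}
For all $\mu_A,\mu_B>0$, the M-M system has average AoI
\begin{equation}\label{mma}
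\Delta_{\textnormal{M-M}}=\frac{2(\mu_A^2+3\mu_A\mu_B+\mu_B^2)}{(\mu_A+\mu_B)^3}.
\end{equation}
\end{prop}
\begin{IEEEproof}
Given in Section~\ref{sec:mma}.
\end{IEEEproof}

\begin{prop}\label{p3}
For all $\mu,T>0$, with $\rho=\mu T$, the M-D system has average PAoI
\begin{equation}\label{mdp}
\Delta^{\pk}_{\textnormal{M-D}}=\frac{2\rho+(\rho^2-2)e^{-\rho}+(2+2\rho)e^{-2\rho}}{\mu\,(\rho+\rho e^{-\rho}+e^{-2\rho})}.
\end{equation}
\end{prop}
\begin{IEEEproof}
Given in Section~\ref{sec:mdp}.
\end{IEEEproof}

\begin{prop}\label{p4}
For all $\mu,T>0$, with $\rho=\mu T$, the M-D system has average AoI
\begin{equation}\label{mda}
\Delta_{\textnormal{M-D}}=\frac{2\rho-(3+\rho)e^{-\rho}+(3+2\rho)e^{-2\rho}}{\mu\rho}.
\end{equation}
\end{prop}
\begin{IEEEproof}
Given in Section~\ref{sec:mda}.
\end{IEEEproof}

\begin{rem}
Multiplying the numerators and denominators of (\ref{mdp}) and (\ref{mda}) by $e^{2\rho}$ gives the forms printed in \cite{chen}.
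\end{rem}

\section{AoI of the M-G System}\label{sec:MG}

\subsection{Sample Path Analysis}
We may suppose that A has been running forever, since this changes nothing after its second actual delivery. Its deliveries then form a Poisson process $\Pi$ of rate $\mu_A$ on the real line, independent of B. Almost surely, the two sensors never deliver at the same instant.

Let $X_1(t)$ and $X_2(t)$ be the distances from $t$ back to the last and second-last deliveries of A strictly before $t$. Once B has delivered twice, let $Z(t)$ be the distance back to its second-last delivery strictly before $t$. A sensor's last delivered update was generated at its second-last delivery, and each update is newer than the earlier ones of the same sensor. Therefore:
\begin{enumerate}
\item[(a)] Between deliveries, $\Delta(t)=\min\{X_2(t),Z(t)\}$.
\item[(b)] An update delivered by A at time $t$ has service time $X_1(t)$. It is fresh if and only if $X_1(t)<Z(t)$.
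\item[(c)] An update delivered by B at time $t$, with service time $s$, is fresh if and only if $s<X_2(t)$.
\end{enumerate}

We follow three running totals: the area under $\Delta(t)$, the number of fresh updates, and the sum of their service times. A \emph{period} is the interval between two successive deliveries of B, with its right end included. We count from the second delivery of B onward.

\begin{lem}\label{lem:lln}
Almost surely, each of the three totals grows at a long-run rate equal to $\mu_B$ times its mean increment over one period.
\end{lem}
\begin{IEEEproof}
This is the strong law of large numbers, applied separately to even and odd periods. The Appendix gives the details.
\end{IEEEproof}

\subsection{Average PAoI and AoI Analysis}
For fixed $t$, the variables $X_1(t)$ and $X_2(t)$ have the exponential density $f_1(x)=\mu_Ae^{-\mu_Ax}$ and the Erlang density $f_2(x)=\mu_A^2xe^{-\mu_Ax}$. Let $X_1$ and $X_2$ denote variables with these densities. Then
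\begin{equation}\label{erl}
\mu_Axf_1(x)=f_2(x),\qquad
\Pr\{X_2>x\}=(1+\mu_Ax)e^{-\mu_Ax}=\frac{f_1(x)+f_2(x)}{\mu_A}.
\end{equation}
At time $v$ into a period, $Z(t)$ equals $v$ plus the preceding service time of B. Accordingly, let $Z$ be a variable with the time-average law of $Z(t)$, defined by
\begin{equation}\label{law}
\E[g(Z)]=\mu_B\,\E\int_0^{S}g(S'+v)\,{\rm d}v\qquad\text{for measurable }g\ge0,
\end{equation}
where $S'$ is an independent copy of $S$. We take $(X_1,X_2)$ independent of $(S,Z)$, and write $\E[Y;F]$ for $\E[Y\mathbf 1_F]$.

\begin{lem}\label{lem:main}
Let $a_j=\Pr\{X_j<Z\}$ for $j=1,2$. In the M-G system, almost surely,
\begin{equation}\label{main}
\Delta^{\pk}=\frac{1+a_2+\mu_B\E[S;\,S<X_2]}{\mu_Aa_1+\mu_B\Pr\{S<X_2\}},
\qquad
\Delta=\frac{a_1+a_2}{\mu_A}.
\end{equation}
The denominator of $\Delta^{\pk}$ is the rate $\lambda$ of fresh updates.
\end{lem}

\begin{IEEEproof}
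Denote the three rates in Lemma~\ref{lem:lln} by $\Delta$, $\lambda$, and $w$. To find the mean increments, condition on all deliveries of B. This fixes the period and the function $Z(\cdot)$, and leaves the law of $\Pi$ unchanged. In particular, $X_2(t)$ has density $f_2$ at every time $t$ of the period, including the delivery of B at its end. For the deliveries of A we use
\begin{equation}\label{mecke}
\E\sum_{t\in\Pi}h\big(t,X_1(t)\big)=\mu_A\int_{\mathbb R}\E[h(t,X_1)]\,{\rm d}t
\qquad\text{for measurable }h\ge0.
\end{equation}
This is an instance of the Mecke equation \cite[Theorem~4.1]{last}, and expresses that Poisson arrivals see time averages. We apply it to $h(t,x)=\mathbf 1\{x<Z(t)\}$ and $h(t,x)=x\mathbf 1\{x<Z(t)\}$, with $t$ restricted to the period. Averaging over B by (\ref{law}), we obtain from (a)--(c)
\begin{align}
\Delta&=\E[\min\{X_2,Z\}],\label{r1}\\
\lambda&=\mu_A\Pr\{X_1<Z\}+\mu_B\Pr\{S<X_2\},\label{r2}\\
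w&=\mu_A\E[X_1;\,X_1<Z]+\mu_B\E[S;\,S<X_2].\label{r3}
\end{align}
All three are finite, and $\lambda>0$.

Next, multiply the two identities in (\ref{erl}) by $\Pr\{Z>x\}$ and integrate over $x>0$. This gives
\begin{equation}\label{red}
\mu_A\E[X_1;\,X_1<Z]=a_2,\qquad \E[\min\{X_2,Z\}]=\frac{a_1+a_2}{\mu_A}.
\end{equation}

Finally, let $T_n$ be the service time of the $n$th fresh update. Then $\Delta(d_n^-)=T_{n-1}+d_n-d_{n-1}$, so
\[
\frac1{m-1}\sum_{n=2}^m\Delta(d_n^-)
=\frac{d_m}{m-1}\cdot\frac{d_m-d_1+\sum_{n<m}T_n}{d_m}
\longrightarrow\frac{1+w}{\lambda}.
\]
Substituting (\ref{red}) into (\ref{r1}) and (\ref{r3}) proves (\ref{main}).
\end{IEEEproof}

\section{AoI of the M-M System}\label{sec:MM}
Here $\mu_B\Pr\{S>v\}=\mu_Be^{-\mu_Bv}$, so by (\ref{law}) $Z$ is distributed as the sum of two independent exponential variables of rate $\mu_B$. We can thus take $X_1,X_2$ and $S,Z$ to be the first two points of independent Poisson processes on $(0,\infty)$ with rates $\mu_A$ and $\mu_B$. The points of their superposition are independently of type A or B, with probabilities
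\[
p=\frac{\mu_A}{\mu_A+\mu_B},\qquad q=1-p.
\]
The event $X_1<Z$ fails exactly when the sequence of types begins with BB, and $S<X_2$ fails exactly when it begins with AA. The event $X_2<Z$ occurs exactly when it begins with AA, ABA, or BAA. Hence
\[
a_1=1-q^2,\qquad \Pr\{S<X_2\}=1-p^2,\qquad a_2=p^2(1+2q).
\]

\subsection{Average PAoI Analysis}\label{sec:mmp}
The first identity in (\ref{red}), with the sensors exchanged, reads $\mu_B\E[S;\,S<X_2]=\Pr\{Z<X_2\}=1-a_2$. The numerator of $\Delta^{\pk}$ in (\ref{main}) is therefore $2$, and
\[
\Delta^{\pk}_{\textnormal{M-M}}=\frac{2}{\mu_A(1-q^2)+\mu_B(1-p^2)}=\frac{2}{(\mu_A+\mu_B)(1-pq)}.
\]
Since $pq=\mu_A\mu_B/(\mu_A+\mu_B)^2$, this is Proposition~\ref{p1}.

\subsection{Average AoI Analysis}\label{sec:mma}
We have $a_1+a_2=p(1+q)+p^2(1+2q)=2p(1+pq)$. By (\ref{main}),
\[
\Delta_{\textnormal{M-M}}=\frac{2(1+pq)}{\mu_A+\mu_B},
\]
which is Proposition~\ref{p2}.

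\section{AoI of the M-D System}\label{sec:MD}
Here $S=T$ and $\mu_B=1/T$, so by (\ref{law}) $Z$ is uniform on $[T,2T]$. Thus $\mu Z$ is uniform on $[\rho,2\rho]$, and
\begin{align}
a_1&=1-\frac1\rho\int_\rho^{2\rho}e^{-y}\,{\rm d}y=1-\frac{e^{-\rho}-e^{-2\rho}}{\rho},\label{a1}\\
a_2&=1-\frac1\rho\int_\rho^{2\rho}(1+y)e^{-y}\,{\rm d}y=1-\frac{(2+\rho)e^{-\rho}-(2+2\rho)e^{-2\rho}}{\rho}.\label{a2}
\end{align}

\subsection{Average PAoI of the M-D System}\label{sec:mdp}
Both $\Pr\{S<X_2\}$ and $\mu_B\E[S;\,S<X_2]$ equal $(1+\rho)e^{-\rho}$. The numerator and denominator of $\Delta^{\pk}$ in (\ref{main}) are therefore
\begin{align*}
1+a_2+(1+\rho)e^{-\rho}&=\frac{2\rho+(\rho^2-2)e^{-\rho}+(2+2\rho)e^{-2\rho}}{\rho},\\
\mu a_1+\frac{(1+\rho)e^{-\rho}}{T}&=\frac{\mu\,(\rho+\rho e^{-\rho}+e^{-2\rho})}{\rho}.
\end{align*}
Their ratio is (\ref{mdp}), which proves Proposition~\ref{p3}.

\subsection{Average AoI of the M-D System}\label{sec:mda}
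Adding (\ref{a1}) and (\ref{a2}) and dividing by $\mu$ gives (\ref{mda}). By (\ref{main}), this proves Proposition~\ref{p4}.

\section{Numerical Results}\label{sec:num}
Table~\ref{tab} evaluates the formulas at $\mu_A=\mu_B=1$. Sensor A alone has average AoI and average PAoI both equal to $2$. The reductions relative to that value agree with those reported in \cite{chen}.

\begin{table}[ht]
\centering
\caption{Values of the formulas at $\mu_A=\mu_B=1$.}\label{tab}
\renewcommand\arraystretch{1.3}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
System & Average PAoI & Reduction & Average AoI & Reduction & Fresh-update rate $\lambda$\\
\hline
M-M & $1.333$ & $33.3\%$ & $1.250$ & $37.5\%$ & $1.500$\\
M-D & $1.446$ & $27.7\%$ & $1.205$ & $39.7\%$ & $1.503$\\
\hline
\end{tabular}
\end{table}

The exact M-D average PAoI in the table is $(2e^2-e+4)/(e^2+e+1)$. Remark~2 in the arXiv version of \cite{chen} prints $5e^2$ in place of $2e^2$. This misprint affects neither the proposition nor the percentage stated there.

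\section{Conclusion}\label{sec:con}
We gave a common proof of the average AoI and average PAoI formulas for the zero-wait M-M and M-D systems. Out-of-order delivery enters only through the comparison of an update's service time with the age of the other sensor. When one sensor is exponential and the other has i.i.d.\ positive service times with finite mean, this comparison yields Lemma~\ref{lem:main}. The four closed forms follow by substitution.

\appendix[Proof of Lemma~\ref{lem:lln}]
Let $b_1<b_2<\cdots$ be the deliveries of B. For $k\ge2$, let $P_k$ consist of the length $b_k-b_{k-1}$ and the points of $\Pi$ in $(b_{k-1},b_k]$, measured from $b_{k-1}$. The $P_k$ are i.i.d., because the lengths are i.i.d.\ and $\Pi$ is independent of B with stationary independent increments.

Fix one of the three totals, and let $R_k\ge0$ be its increment over $(b_{k-1},b_k]$ for $k\ge3$. On this period $Z(t)=t-b_{k-2}$. By (a)--(c), the points of $\Pi$ before $b_{k-2}$ therefore do not affect $R_k$, so $R_k$ is a fixed function of $(P_{k-1},P_k)$. Hence the $R_k$ have a common law, those with even index are independent, and so are those with odd index. The strong law of large numbers for nonnegative variables gives, almost surely,
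\[
\frac{R_3+\cdots+R_k}{k}\to\E[R_3],\qquad \frac{b_k}{k}\to\frac1{\mu_B}.
\]
The total divided by time thus tends to $\mu_B\E[R_3]$ along the times $b_k$. Since the total is nondecreasing and $b_{k+1}/b_k\to1$, the same limit holds along all times. \hfill$\blacksquare$

\begin{thebibliography}{11}

\bibitem{kaul}
S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012, pp. 2731--2735.

\bibitem{costa}
M.~Costa, M.~Codreanu, and A.~Ephremides, ``On the age of information in status update systems with packet management,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~4, pp. 1897--1910, 2016.

\bibitem{chen}
Z.~Chen, D.~Deng, H.~H. Yang, N.~Pappas, L.~Hu, Y.~Jia, M.~Wang, and T.~Q.~S. Quek, ``Analysis of age of information in dual updating systems,'' \emph{IEEE Trans. Wireless Commun.}, vol.~22, no.~11, pp. 8003--8019, 2023; arXiv:2207.00781, July 2022.

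\bibitem{shs}
Z.~Chen, K.~Lang, H.~H. Yang, N.~Pappas, M.~Wang, and T.~Q.~S. Quek, ``Age of information of a dual queue status update system: A stochastic hybrid systems method,'' \emph{IEEE Commun. Lett.}, vol.~27, no.~7, pp. 1714--1718, 2023.

\bibitem{akar}
N.~Akar and S.~Ulukus, ``Age of information in a single-source generate-at-will dual-server status update system,'' \emph{IEEE Trans. Commun.}, vol.~73, no.~9, pp. 7431--7444, 2025; arXiv:2404.01229.

\bibitem{qu}
Y.~Qu, Z.~Chen, N.~Pappas, C.~Tang, M.~Wang, and T.~Q.~S. Quek, ``Analysis of age of information for a discrete-time dual-queue system,'' \emph{IEEE Trans. Commun.}, vol.~73, no.~11, pp. 10855--10870, 2025.

\bibitem{bhati}
A.~Bhati, S.~R.~B. Pillai, and R.~Vaze, ``On the age of information of a queuing system with heterogeneous servers,'' arXiv:2109.05752, 2021.

\bibitem{fidler}
M.~Fidler, J.~Champati, J.~Widmer, and M.~Noroozi, ``Statistical age-of-information bounds for parallel systems: When do independent channels make a difference?'' arXiv:2303.14035, 2023.

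\bibitem{dadlani}
A.~Dadlani, M.~S. Kumar, O.~Ardakanian, and I.~Nikolaidis, ``Age of information in updating systems with unreliable parallel servers,'' arXiv:2612.19341, 2026.

\bibitem{rizk}
A.~Rizk and J.-Y. Le~Boudec, ``A Palm calculus approach to the distribution of the age of information,'' arXiv:2204.04643, 2022.

\bibitem{last}
G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}. Cambridge, U.K.: Cambridge Univ. Press, 2017.

\end{thebibliography}

\end{document}
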